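# The Scaling Limit of Local Efficient Sets on Integer Lattices for Generic Smooth Tame Objectives

Claude

*Autonomous unpublished manuscript*

Local algorithms for multi-objective simulation optimization (MOSO) on integer lattices seek a local efficient set, usually certified by inspecting the $2q$ nearest neighbors of each member. We determine what this certificate guarantees as the lattice spacing $1/n$ tends to zero. We consider $d\ge2$ objectives in $q\ge2d-3$ variables, and sets in a fixed ball where no constraint is active. The objectives may be nonconvex, but are $C^2$ and tame, e.g., semialgebraic or real analytic. For almost every linear-quadratic perturbation of the objectives, the local efficient sets have finitely many limits in the additive epsilon distance. These limits are exactly the local Pareto fronts of the continuous problem. They are the same for every neighborhood radius from one lattice step to $\rho n$ steps, where $\rho>0$ does not depend on $n$. With one objective, this conclusion fails for every fixed radius. For two $C^3$ objectives, the distance to the nearest limit is $O(1/n)$, which cannot be improved in general. Under regularity conditions on the simulation, the convergence results extend to sample-path solutions in a retrospective approximation framework.

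*Key words*: multi-objective simulation optimization, local efficient set, neighborhood size, scaling limit

## 1. Introduction

Many simulation models have integer decision variables, such as stock levels or departure times, and several conflicting performance measures. When each variable has many levels, the expected performance often varies smoothly with the decision. We model this situation by

$$\text{Problem } M_{d,n}:\quad \text{minimize}_{x\in\mathcal X_n}\ \{g(x)=(g_1(x),\dots,g_d(x)):=\mathbb E[G(x,\xi)]\},\qquad \mathcal X_n:=n^{-1}\mathbb Z^q,$$

where $g:\mathbb R^q\to\mathbb R^d$ is smooth and $n$ is large.

The algorithms R-PERLE and R-MinRLE (Cooper et al. 2020) and MO-COMPASS (Li et al. 2015) seek a *local efficient set*. This is a set of mutually non-dominated points that together dominate all other points within $a$ lattice steps of the set. A neighborhood contains on the order of $a^q$ points, so Cooper et al. (2020, §9.1) take $a=1$ by default, while noting that a larger radius gives a stronger certificate. We ask how much is lost by taking $a=1$. For generic problems in a broad smooth class, nothing is lost in the limit, provided there are at least two objectives.

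### 1.1. Challenges in Interpreting a Local Efficient Set

Four difficulties arise.

C.1 For any fixed $a$, points that no neighbor dominates can fill a region in which all objectives have a common descent direction (Example 1).

C.2 With one objective, no fixed $a$ separates local minimizers from saddle points, even for generic quadratics (Example 2).

C.3 Local efficient sets are numerous and may be disconnected. Cooper et al. (2020, Appendix E) find 516 local weakly efficient sets in one three-variable problem.

C.4 A front is a continuum, so it can contain creases and degenerate optima that survive perturbation. Second-order conditions at almost all of its points do not by themselves give a neighborhood in which the whole set is optimal.

### 1.2. Existing Results

In combinatorial optimization, local efficient sets are the sets at which Pareto local search terminates (Paquete et al. 2007). The MOSO literature proves convergence to such a set on a fixed lattice (Li et al. 2015, Hunter et al. 2019, Cooper et al. 2020).

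The closest published results on shrinking meshes concern direct search. Direct multisearch reaches Pareto critical points when its polling directions become dense (Custódio et al. 2011). The complexity bounds of Custódio et al. (2021) and Liuzzi and Lucidi (2025) assume that the polling directions approximate the true criticality measure, which excludes challenge C.1. These are first-order statements about individual points. Abramson (2005) studies the limited second-order behavior of single-objective pattern search.

For continuous problems, Smale (1973), Wan (1975), and Lovison and Pecci (2014) describe generic Pareto critical sets. The condition $q\ge2d-3$ comes from this literature. We know of no published result that identifies the limits of lattice local efficient sets.

### 1.3. Overview of Contributions and Solution Approach

Our results concern smooth tame objectives, almost every perturbation, and sets in a fixed ball without active constraints (§4.1).

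Theorem 1, for $d\ge2$ and $q\ge2d-3$, produces finitely many compact regions, called *basins*, whose boundaries are strictly dominated. Every nearest-neighbor local efficient set on a fine lattice is nearly optimal over an entire basin. Conversely, each of these basins contains a local efficient set of radius $\rho n$. Thus a test on $2q$ neighbors per point admits the same limiting fronts as a test on order $n^q$ neighbors per point. Theorem 2 gives the rate $O(1/n)$ for two $C^3$ objectives, and Theorem 3 allows sampling error.

The proof records, for each smooth scalarization, the best value attained in the set. A lattice argument shows that the limiting values are attained at second-order critical points. The main step addresses challenge C.4. We continue the limiting value function to nearby problems and prove that it is concave in the perturbation. Concavity implies that a single compact set generates the value functions of all these problems, and this set turns out to be a basin.

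We borrow two techniques. Combining perturbations with tame geometry is familiar in scalar optimization (Drusvyatskiy et al. 2016). Touching a discrete object with smooth test functions comes from the theory of viscosity solutions (Barles and Souganidis 1991).

### 1.4. Organization

Sections 2 and 3 contain definitions, §4 contains the results, and §5 contains counterexamples. The proofs appear in the Appendices.

### 1.5. Notation and Terminology

We write $y\leqq y'$ and $y<y'$ for componentwise weak and strict inequality, $\mathbf 1$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. A point $x$ *weakly dominates* $x'$ if $g(x)\leqq g(x')$. It *dominates* $x'$ if, in addition, $g(x)\ne g(x')$, and it *strictly dominates* $x'$ if $g(x)<g(x')$. The Jacobian of $g$ is $Dg$. We fix a closed ball $\mathcal D\subset\mathbb R^q$ and let $\mathcal D^+$ be its closed unit neighborhood.

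## 2. Problem Context: Local Optimality on Lattices and in the Continuum

### 2.1. Optimality Concepts

A point of a set $\mathcal A$ is *efficient in* $\mathcal A$ if no point of $\mathcal A$ dominates it, and *weakly efficient in* $\mathcal A$ if none strictly dominates it. The *front* of a compact set is the image of its efficient points. For $\mathcal S\subset\mathcal X_n$ and $a\ge1$, let $\mathcal N_a(\mathcal S)$ be the set of lattice points within distance $a/n$ of $\mathcal S$.

**Definition 1** (see Cooper et al. 2020). A nonempty set $\mathcal S\subset\mathcal X_n$ is an *$\mathcal N_a$-local efficient set* if (a) no $x\in\mathcal S$ is dominated by a point of $\mathcal S\cup\mathcal N_a(\{x\})$, and (b) every point of $\mathcal N_a(\mathcal S)\setminus\mathcal S$ is dominated by a point of $\mathcal S$. Using strict dominance in (a) and weak dominance in (b) defines an *$\mathcal N_a$-local weakly efficient set*.

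All of these sets are $\mathcal N_1$-local weakly efficient sets.

**Definition 2.** A nonempty compact set $\mathcal A\subset\mathbb R^q$ is a *continuous local weakly efficient set* if no member strictly dominates another, and every point in some neighborhood of $\mathcal A$ is weakly dominated by a member. Its front is a *local Pareto front*.

**Definition 3.** A nonempty compact set $\mathcal K\subset\mathbb R^q$ is a *basin* if every point that is weakly efficient in $\mathcal K$ lies in the interior of $\mathcal K$.

The weakly efficient points of a basin form a continuous local weakly efficient set. To compare compact sets, put $\mathcal U(\mathcal A):=g(\mathcal A)+\mathbb R^d_+$ and

$$\Delta(\mathcal A,\mathcal B):=\min\{t\ge0:\ \mathcal U(\mathcal A)+t\mathbf 1\subseteq\mathcal U(\mathcal B),\ \ \mathcal U(\mathcal B)+t\mathbf 1\subseteq\mathcal U(\mathcal A)\},$$

with $\Delta:=\infty$ if either set is empty. This is the symmetrized additive epsilon indicator (Zitzler et al. 2003). It vanishes exactly when the two fronts coincide.

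### 2.2. Problem Statement

Determine the limits in $\Delta$, as $n\to\infty$, of the $\mathcal N_a$-local efficient sets contained in $\mathcal D$, and their dependence on $a$.

## 3. Solution Context: Value Functions and Certified Sequences

### 3.1. Value Functions

For $\omega=(z,M)\in\Omega:=\mathbb R^d\times(0,\infty)$, define

$$\psi_\omega(y):=M^{-1}\log\textstyle\sum_k e^{M(y_k-z_k)},\qquad f_\omega:=\psi_\omega\circ g .$$

Then $\psi_\omega(y+t\mathbf 1)=\psi_\omega(y)+t$, and $\nabla\psi_\omega$ is a positive probability vector. For each positive probability vector $\lambda$ and each $\bar y\in\mathbb R^d$, the family contains

$$\psi_{\lambda,\bar y,M}(y):=M^{-1}\log\textstyle\sum_k\lambda_ke^{M(y_k-\bar y_k)} .$$

This function is nondecreasing in $M$ by the power mean inequality, and it converges uniformly to $\max_k(y_k-\bar y_k)$ as $M\to\infty$. Further,

$$\psi_{(z,M)}=\psi_{(z,M)}(\bar y)+\psi_{\lambda,\bar y,M}\quad\text{when }\lambda=\nabla\psi_{(z,M)}(\bar y).\tag{1}$$

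The *value function* of a nonempty compact set is $\Phi_{\mathcal A}(\omega):=\min_{\mathcal A}f_\omega$. Taking $z=y$ and $M\to\infty$ shows that $\mathcal U(\mathcal A)=\{y:\psi_\omega(y)\ge\Phi_{\mathcal A}(\omega)\text{ for all }\omega\}$. Hence two compact sets have the same value function exactly when they have the same front.

**Definition 4.** A function $\Phi:\Omega\to\mathbb R$ is *admissible* if each $\omega$ has a *witness*, that is, a point $x\in\mathcal D$ such that

- W1. $f_{\omega'}(x)\ge\Phi(\omega')$ for all $\omega'\in\Omega$, with equality at $\omega'=\omega$;
- W2. $\nabla f_\omega(x)=0$ and $\nabla^2f_\omega(x)\succeq0$.

An admissible function is the value function of the closure of its set of witnesses, so it is locally Lipschitz.

### 3.2. Certified Sequences

The next definition covers exact and sample-path solutions together.

**Definition 5.** Nonempty sets $\mathcal S_\nu\subseteq\mathcal X_{n_\nu}\cap\mathcal D$ with $n_\nu\to\infty$ form a *certified sequence* if there are maps $g^\nu\to g$ in $C^2(\mathcal D^+)$ and numbers $\delta_\nu=O(n_\nu^{-2})$ with the following property. For each $x\in\mathcal N_1(\mathcal S_\nu)$, some $y\in\mathcal S_\nu$ satisfies $g^\nu(y)\leqq g^\nu(x)+\delta_\nu\mathbf 1$.

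Exact $\mathcal N_1$-local weakly efficient sets have this property with $g^\nu=g$ and $\delta_\nu=0$.

## 4. Asymptotic Behavior

### 4.1. Preliminaries and Assumptions

**Assumption 1.** *The map $g^0:\mathbb R^q\to\mathbb R^d$, $d\ge2$, is $C^2$ and tame. That is, its restriction to $\mathcal D^+$ is definable in an o-minimal expansion of the real exponential field.*

Semialgebraic $C^2$ maps and real analytic maps satisfy Assumption 1 (van den Dries and Miller 1996).

**Assumption 2.** *The objectives are $g_k(x)=g^0_k(x)+b_k\cdot x+\epsilon|x|^2$, with parameter $\theta=(b_1,\dots,b_d,\epsilon)\in\mathbb R^{dq+1}$.*

Our results hold for Lebesgue-almost every $\theta$, so the perturbation may be arbitrarily small. Fix a countable dense set $\Omega_0\subset\Omega$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for almost every $\theta$.*

*(a) For each $\omega\in\Omega_0$, the critical points $x$ of $f_\omega$ are nondegenerate, have distinct values, and satisfy $Dg(x)w\ne0$ for all $w\in\mathbb Z^q\setminus\{0\}$.*

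*(b) If $q\ge2d-3$, then $Dg$ has rank at least $d-1$ everywhere.*

### 4.2. Limits of Local Efficient Sets

**Theorem 1.** *Let Assumptions 1 and 2 hold with $q\ge2d-3$. For almost every $\theta$, there are basins $\mathcal K_1,\dots,\mathcal K_J\subseteq\mathcal D$, $J\ge0$, with distinct fronts, and a constant $\rho>0$, such that the following hold.*

*(a) The fronts of the $\mathcal K_j$ are exactly the fronts of the continuous local weakly efficient sets in $\mathcal D$.*

*(b) Given $\varepsilon>0$, for all large $n$, every $\mathcal N_1$-local weakly efficient set $\mathcal S\subseteq\mathcal D$ has an index $j$ with*

$$\Delta(\mathcal S,\mathcal K_j)\le\varepsilon\quad\text{and}\quad\Delta(\mathcal S\cap\mathcal K_j,\mathcal K_j)\le\varepsilon,$$

*and $\mathcal K_j$ contains every point within distance $\rho$ of $\mathcal S\cap\mathcal K_j$.*

*(c) For each $j$ and all large $n$, the efficient set $\mathcal E_{j,n}$ of $\mathcal K_j\cap\mathcal X_n$ is an $\mathcal N_a$-local efficient set for every $a\in[1,\rho n]$, and $\Delta(\mathcal E_{j,n},\mathcal K_j)=O(1/n)$.*

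Thus, for any radii $a_n\in[1,\rho n]$, the limits of the $\mathcal N_{a_n}$-local efficient sets in $\mathcal D$ are the same $J$ fronts. Part (b) applies to all such sets, whichever algorithm produced them. If $J=0$, it says that none exist for large $n$.

The dimension condition always holds when $d=2$. When it fails, our proof still gives the two inequalities in Part (b), for finitely many compact sets on which every $f_\omega$ is minimized only at interior points.

### 4.3. Rate of Convergence for Two Objectives

**Theorem 2.** *Let Assumptions 1 and 2 hold with $d=2$ and $g^0\in C^3$. For almost every $\theta$, there is $C<\infty$ such that, for all large $n$, every $\mathcal N_1$-local weakly efficient set $\mathcal S\subseteq\mathcal D$ satisfies $\min_j\Delta(\mathcal S,\mathcal K_j)\le C/n$.*

The order cannot be improved in general. Take $q=1$, $g^0(x)=((x-1)^2,(x+1)^2)$, $\mathcal D=[-2,2]$, and $\theta$ small. Every lattice point is then worse than the efficient point $1/(2n)$ by at least a constant times $1/n$ on some objective.

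### 4.4. Sampling Error

Consider retrospective approximation with strictly increasing resolutions $n_\nu$ and sample sizes $m_\nu$. Iteration $\nu$ replaces $g(x)$ by an average $\bar G_\nu(x)$ of $m_\nu$ independent replications.

**Assumption 3.** *One of the following holds.*

*(i) Common random numbers are used, and $G(\cdot,\xi)$ is a random element of $C^2(\mathcal D^+)$ whose norm has a finite second moment.*

*(ii) The errors $G_k(x,\xi)-g_k(x)$ are sub-Gaussian uniformly on $\mathcal D^+$, and $m_\nu\ge n_\nu^4\log n_\nu$.*

**Theorem 3.** *Let Assumptions 1–3 hold with $q\ge2d-3$. Suppose iteration $\nu$ returns an $\mathcal N_1$-local weakly efficient set $\mathcal S_\nu\subseteq\mathcal D$ for $\bar G_\nu$ on $\mathcal X_{n_\nu}$. For almost every $\theta$, the following hold.*

*(a) $\min_j\Delta(\mathcal S_\nu,\mathcal K_j)\to0$ with probability one (w.p.1).*

*(b) If each point of $\mathcal S_{\nu-1}$ lies in $\mathcal X_{n_\nu}$ and is weakly dominated under $\bar G_\nu$ by a point of $\mathcal S_\nu$, then w.p.1, $\Delta(\mathcal S_\nu,\mathcal K_j)\to0$ for a single random index $j$.*

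*(c) If $d=2$ and $g^0\in C^3$, then $\min_j\Delta(\mathcal S_\nu,\mathcal K_j)=O_p(n_\nu^{-1}+m_\nu^{-1/2})$.*

Assumption 3(i) requires no relation between $m_\nu$ and $n_\nu$, while Assumption 3(ii) requires no smoothness of the sample paths. The condition in Part (b) describes warm starts on nested lattices.

## 5. Examples

Fix $a\ge1$, and let $\ell(x):=x_1-\sqrt2x_2$ and $Q(x):=\ell(x)^2-\kappa(x_1^2+x_2^2)$. Choose $\kappa>0$ so small that $Q(w)>0$ and $|\ell(w)|>\kappa|w_2|$ for all nonzero $w\in\mathbb Z^2$ with $|w|\le a$. The form $Q$ is indefinite.

**Example 1 (points instead of sets).** Let $g^0=(\kappa x_2+\ell,\ \kappa x_2-\ell)$. For small $\theta$ and large $n$, no lattice point in $\mathcal D$ is dominated by a neighbor within $a$ steps. Yet the direction $-(\sqrt2,1)$ improves both objectives.

**Example 2 (one objective).** Let $g^0=Q$. For all small $\theta$, the objective has a saddle point $x^*$ and no local minimizer. With $H$ its Hessian,

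$$n^2[g(x+w/n)-g(x)]=\tfrac12w^\top Hw+n\,w^\top H(x-x^*).$$

By Dirichlet's approximation theorem, $nx^*$ comes arbitrarily close to $\mathbb Z^2$ for infinitely many $n$. Hence $\mathcal N_a$-local minimizers converge to $x^*$ along a subsequence.

**Example 3 (no perturbation).** Let $g=(Q+(x_3-1)^2,\ Q+(x_3+1)^2)$. The lattice points $(0,0,t)$ with $|t|\le1$ form an $\mathcal N_a$-local efficient set, but there is no local Pareto front.

**Example 4 (an active constraint).** Let $g^0=(x_1+2x_2,\ x_1+3x_2)$, subject to $x_1+x_2\ge0$. For small $\theta$, the origin strictly dominates its feasible nearest neighbors. Yet the feasible direction $(1,-1)$ improves both objectives.

## 6. Concluding Remarks

Under the conditions of Theorem 1, enlarging the neighborhood up to $\rho n$ steps eliminates no limiting front. This supports the default $a=1$, and Example 1 shows why whole sets, rather than individual points, must be certified.

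Our proofs give no explicit bound on $\rho$ or on how large $n$ must be. Theorem 3 concerns exact sample-path certificates, which correspond to $\beta_\delta=\infty$ in Cooper et al. (2020). We leave open the rate for $d\ge3$ and the existence of a uniform radius when $q<2d-3$.

# Appendices

Let $\mathcal P$ be the space of polynomials $p(x)=v\cdot x+r|x|^2$. We identify $\mathcal P$ with a subspace of parameters, so that replacing $\theta$ by $\theta+p$ adds $p$ to every $g_k$, and hence to every $f_\omega$. Additive constants do not affect minimizers, so we also regard $r|x-b|^2$ as a member of $\mathcal P$.

We use the following facts about definable sets (van den Dries and Miller 1996).

- *Closure and choice.* Sets described from definable sets by first-order formulas are definable. A definable family of nonempty sets has a definable selection.
- *Cell decomposition.* Given finitely many definable sets and functions, the space has a finite partition into connected $C^2$ cells such that each set is a union of cells and each function is $C^2$ on each cell of its domain. Projections onto the leading coordinates again form a cell decomposition. The nonempty fibers of a cell are cells, whose dimension is that of the cell minus that of its projection.
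- *Consequences.* A definable set with empty interior is null. A bounded definable function of one variable has one-sided limits.

## A. Proof of Lemma 1

The exceptional parameter sets below are $\sigma$-compact, so Fubini's theorem applies.

*Part (a).* Fix $\omega$, $\epsilon$, and the differences $b_k-b_1$. As $v=b_1$ varies, $f_\omega=f+v\cdot x$ for a fixed $C^2$ function $f$. By Sard's theorem applied to $\nabla f$, all critical points are nondegenerate for almost every $v$.

Nondegenerate critical points lie on countably many $C^1$ branches $x_i(v)$. The value $f(x_i(v))+v\cdot x_i(v)$ has gradient $x_i(v)$. Hence the set where $x_i(v)\ne x_j(v)$ but the values agree is a hypersurface, which is null.

Fix $w\in\mathbb Z^q\setminus\{0\}$. The set $\mathcal Z:=\{x:\nabla(g_1-g_2)(x)\cdot w=0\}$ does not depend on $v$. It is the level set of $\nabla(g^0_1-g^0_2)\cdot w$ at level $(b_2-b_1)\cdot w$, so it is null for all but countably many levels. In that case $-\nabla f(\mathcal Z)$ is null, and for $v$ outside this set no critical point lies in $\mathcal Z$. Now take the union over $\omega$ and $w$.

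*Part (b).* The $d\times q$ matrices of a given rank at most $d-2$ form a manifold of codimension at least $2(q-d+2)>q$. Fix $\epsilon$. The exceptional matrices with rows $b_k$ are the images of $(x,B)\mapsto B-Dg^0(x)-2\epsilon\mathbf 1x^\top$, with $B$ in one of these manifolds. This map is $C^1$ on a domain of dimension less than $dq$, so its image is null. $\square$

## B. Proof of Theorem 1

### B.1. Lattice Limits Are Admissible

**Lemma 2.** *Suppose Lemma 1(a) holds at $\theta$, and a certified sequence converges to a compact set $\mathcal S_\infty$ in Hausdorff distance. Then $\Phi:=\Phi_{\mathcal S_\infty}$ is admissible. For $\omega\in\Omega_0$, the unique critical point of $f_\omega$ with value $\Phi(\omega)$ lies in $\mathcal S_\infty$.*

*Proof.* Fix $\omega\in\Omega_0$, and write $h=1/n_\nu$ and $f^\nu=\psi_\omega\circ g^\nu$. Let $x_\nu$ minimize $f^\nu$ on $\mathcal S_\nu$, so that $f^\nu(x_\nu)\to\Phi(\omega)$. Call a sequence $y_\nu\in\mathcal S_\nu$ *low* if $f^\nu(y_\nu)\le f^\nu(x_\nu)+O(h^2)$.

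By Definition 5, $f^\nu\ge f^\nu(x_\nu)-\delta_\nu$ on $\mathcal N_1(\mathcal S_\nu)$. Expanding at the $2q$ neighbors of a low sequence gives $\nabla f^\nu(y_\nu)=O(h)$. Thus every low sequence converges to the unique critical point $x^*$ with value $\Phi(\omega)$, and $x^*\in\mathcal S_\infty$. Near $x^*$, the Hessians of $f^\nu$ are uniformly close to the invertible matrix $H=\nabla^2f_\omega(x^*)$. Therefore any two low sequences differ by $O(h)$.

We claim that for each $w\in\mathbb Z^q$, we have $x_\nu+hw\in\mathcal S_\nu$ for all large $\nu$. By induction on $\sum_i|w_i|$, we may assume $x_\nu+hw\in\mathcal N_1(\mathcal S_\nu)$. Then some $y_\nu\in\mathcal S_\nu$ satisfies

$$g^\nu(y_\nu)\leqq g^\nu(x_\nu+hw)+\delta_\nu\mathbf 1.\tag{2}$$

Since $\nabla f^\nu(x_\nu)=O(h)$, this sequence is low. Hence $y_\nu=x_\nu+hw_\nu$ with bounded $w_\nu\in\mathbb Z^q$.

Suppose $w_\nu=w'$ infinitely often. Expanding (2) and dividing by $h$ gives $Dg(x^*)(w'-w)\leqq0$. The positive vector $\lambda=\nabla\psi_\omega(g(x^*))$ satisfies $\lambda^\top Dg(x^*)=0$, so $Dg(x^*)(w'-w)=0$. Lemma 1(a) gives $w'=w$, which proves the claim.

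Consequently $f^\nu(x_\nu+hw)+f^\nu(x_\nu-hw)\ge2f^\nu(x_\nu)$ for large $\nu$. So $w^\top Hw\ge0$ for every integer vector $w$, and $H\succeq0$. Thus $x^*$ is a witness. Witnesses for the remaining $\omega$ are obtained as limits in $\mathcal S_\infty$. $\square$

### B.2. Finiteness and Continuation

**Lemma 3.** *For almost every $\theta_0$, there are finitely many admissible functions. Each extends to a continuous definable function $\Phi(\theta,\omega)$ on $\mathcal B\times\Omega$, where $\mathcal B$ is an open ball about $\theta_0$, with the following properties.*

*(a) $\Phi(\theta,\cdot)$ is admissible for the parameter $\theta$.*

*(b) There is a definable open set $\mathcal O\subseteq\mathcal B\times\Omega$, whose fiber over every $\theta\in\mathcal B$ is dense in $\Omega$, on which $\Phi$ and a choice of witness $x(\theta,\omega)$ are $C^2$.*

*Proof.* Let $\Sigma$ be the set of $(\theta,\omega,t)$ such that $t$ is the value of $f_\omega$ at a critical point in $\mathcal D$. Its fibers over $(\theta,\omega)$ are finite, because $f_\omega$ is constant on each cell of its critical set.

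Take a cell decomposition compatible with $\Sigma$ and $\{M>0\}$, and fix an open cell $\mathcal C$ of the induced decomposition of parameter space. Over each cell in $\mathcal C\times\Omega$, the set $\Sigma$ consists of finitely many disjoint continuous graphs. For $\theta\in\mathcal C$, an admissible function is continuous and has its graph in $\Sigma$. It therefore follows a single graph on the connected fiber of each cell. So it equals $\Phi_\sigma(\theta,\cdot)$, where $\sigma$ is one of finitely many ways to select a graph over each cell. This proves finiteness.

The set $\Theta_\sigma$ of $\theta\in\mathcal C$ for which $\Phi_\sigma(\theta,\cdot)$ is admissible is definable. Choose a definable witness on $\Theta_\sigma\times\Omega$. Take a second decomposition, compatible with this set, that makes $\Phi_\sigma$ and the witness $C^2$ on cells. Discard the non-open parameter cells of all these decompositions, which form a null set.

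Any remaining $\theta_0\in\Theta_\sigma$ has a ball $\mathcal B$ inside an open cell contained in $\Theta_\sigma$. Let $\mathcal O$ be the union of the open cells, restricted to $\mathcal B\times\Omega$. The other cells have lower-dimensional fibers over each $\theta\in\mathcal B$, which proves (b).

Finally, $\Phi_\sigma$ is locally Lipschitz in $\omega$, uniformly for $\theta\in\mathcal B$, and it is continuous at the points of $\mathcal O$. Since every fiber of $\mathcal O$ is dense, $\Phi_\sigma$ is jointly continuous. $\square$

In §§B.3–B.4, we fix one such extension.

### B.3. Concavity

**Lemma 4.** *For every $\omega$, the function $\Phi(\cdot,\omega)$ is concave on each segment $\{\theta+tp:0\le t\le1\}\subset\mathcal B$ with $p\in\mathcal P$.*

*Proof.* On $\mathcal O$, let $x$ be the witness and $H\succeq0$ the Hessian there. Differentiating the value and the stationarity condition in $t$ gives $\partial_t\Phi=p(x)$ and $H\dot x+\nabla p(x)=0$. Hence $\partial_t^2\Phi=-\dot x^\top H\dot x\le0$. It remains to exclude convex kinks.

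Suppose concavity fails. After shortening the segment, for some $\omega$ the function $t\mapsto\Phi(\theta+tp,\omega)$ falls below its chord $l(t)$. For small $\kappa>0$, put

$$\Psi(t,\omega):=\Phi(\theta+tp,\omega)-l(t)+\kappa t(1-t).$$

For all $\omega$ in some open ball $\mathcal V$, the minimum $\mu(\omega)$ of $\Psi(\cdot,\omega)$ on $[0,1]$ is attained only in $(0,1)$. Let $\tau(\omega)$ be the smallest minimizer, and let

$$\mathcal Y:=\{(t,\omega)\in[0,1]\times\mathcal V:(\theta+tp,\omega)\notin\mathcal O\}.$$

Outside $\mathcal Y$ we have $\partial_t^2\Psi\le-2\kappa$, so $(\tau(\omega),\omega)\in\mathcal Y$.

Every slice of $\mathcal Y$ at fixed $t$ has empty interior. Hence $\tau$ is not constant on any open set, and $\dim\mathcal Y\le\dim\Omega$. By cell decomposition, we can replace $\mathcal V$ by a smaller ball on which the following hold:

- the slices of $\mathcal Y$ at fixed $\omega$ are finite;
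- $\tau$ and $\mu$ are $C^2$, and $\nabla\tau\ne0$;
- the distance from $\tau(\omega)$ to the next point of its slice, or to $1$ if there is none, is at least a constant $2\gamma>0$.

Strong concavity on $[\tau,\tau+2\gamma]$, together with $\Psi\ge\mu$ at both endpoints, gives

$$\Psi(\tau(\omega)+s,\omega)-\mu(\omega)\ge\kappa s(2\gamma-s)\ge\kappa\gamma s,\qquad0\le s\le\gamma.\tag{3}$$

Fix $\omega_0\in\mathcal V$, and put $t_0=\tau(\omega_0)$ and $R(\omega):=\Psi(t_0,\omega)-\mu(\omega)\ge0$. By (3), $R(\omega_0-r\nabla\tau(\omega_0))$ is at least a positive multiple of $r$ for small $r>0$.

On the other hand, apply W1 to a witness at $(\theta+t_0p,\omega_0)$. It bounds $R$ above by a $C^2$ function that vanishes at $\omega_0$. That function is nonnegative, so $R(\omega)=O(|\omega-\omega_0|^2)$. This is a contradiction. $\square$

### B.4. Constructing a Basin

From now on, $g$ and $f_\omega$ refer to $\theta_0$. Let $\mathcal P_0$ be an open ball about zero in $\mathcal P$ with $\theta_0+\mathcal P_0\subseteq\mathcal B$. We abbreviate the parameter $\theta_0+p$ to $p$. Define the compact set

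$$\mathcal K:=\{x\in\mathcal D:\ f_\omega(x)+p(x)\ge\Phi(p,\omega)\text{ for all }p\in\mathcal P_0,\ \omega\in\Omega\}.$$

**Lemma 5.** *For all $p\in\mathcal P_0$ and $\omega\in\Omega$, the minimum of $f_\omega+p$ on $\mathcal K$ equals $\Phi(p,\omega)$ and is attained at a critical point of $f_\omega+p$.*

*Proof.* By density and compactness, it suffices to show that the witness $x=x(p,\omega)$ lies in $\mathcal K$ when $(p,\omega)\in\mathcal O$. Write $\omega=(z,M_0)$, $y=g(x)+p(x)\mathbf 1$, and $\lambda=\nabla\psi_\omega(y)$. For $M\ge M_0$, let $\omega_M$ be the index of $\psi_{\lambda,y,M}$.

By (1) and monotonicity in $M$, we have $\psi_{\omega_M}\ge\psi_\omega-\Phi(p,\omega)$. Evaluating at a witness for $(p,\omega_M)$ gives $\Phi(p,\omega_M)\ge0$. Also, $f_{\omega_M}+p$ has value zero and gradient zero at $x$. Thus $\Phi(p,\omega_M)=0$, and for $p'$ near $p$, W1 gives

$$\Phi(p',\omega_M)\le(f_{\omega_M}+p')(x(p',\omega))=(p'-p)(x)+o(|p'-p|).$$

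By Lemma 4, it follows that $\Phi(p',\omega_M)\le(p'-p)(x)$ for every $p'\in\mathcal P_0$.

Fix $p'$, and let $\bar x$ be a limit point of witnesses for $(p',\omega_M)$ as $M\to\infty$. The last inequality yields

$$g(\bar x)+p'(\bar x)\mathbf 1\leqq g(x)+p'(x)\mathbf 1 .$$

The point $\bar x$ satisfies all the inequalities in W1 at the parameter $p'$. By monotonicity of the scalarizations, so does $x$. Hence $x\in\mathcal K$. $\square$

**Lemma 6.** *For all $p\in\mathcal P_0$ and $\omega\in\Omega$, every minimizer of $F=f_\omega+p$ on $\mathcal K$ is interior to $\mathcal K$.*

*Proof.* Let $x_0$ be a minimizer. Choose a small $r>0$ for which $\nabla^2F(x_0)+2rI$ is invertible. Then $T(x):=x+\nabla F(x)/(2r)$ is injective near $x_0$.

For $b$ near $x_0$, Lemma 5 supplies a minimizer $x_b$ of $F+r|\cdot-b|^2$ on $\mathcal K$ with $T(x_b)=b$. When $b=x_0$, the only minimizer is $x_0$. Hence $T(x_0)=x_0$, and $x_b\to x_0$ as $b\to x_0$. For $x$ close to $x_0$, injectivity now gives $x=x_{T(x)}\in\mathcal K$. $\square$

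**Lemma 7.** *If $Dg$ has rank at least $d-1$ on $\mathcal D$, then $\mathcal K$ is a basin.*

*Proof.* Let $x^*$ be weakly efficient in $\mathcal K$, so that $F(x):=\max_k(g_k(x)-g_k(x^*))\ge0$ on $\mathcal K$. We construct a smooth scalarization that $x^*$ minimizes. Let $\pi(x):=r|x-x^*|^2$, with $r>0$ so small that $2\pi\in\mathcal P_0$.

*Multipliers.* As $M\to\infty$, the minimizers of $f_{(g(x^*),M)}+\pi$ on $\mathcal K$ converge to $x^*$. They are critical points by Lemma 6. Hence $\lambda^\top Dg(x^*)=0$ for some probability vector $\lambda$. By the rank condition, every linear relation among the $\nabla g_k(x^*)$ is a multiple of $\lambda$. These gradients are therefore affinely independent.

*Positive multipliers.* Put $v=d^{-1}\sum_k\nabla g_k(x^*)$. By Taylor's theorem, $v\cdot(x-x^*)\le F(x)+L|x-x^*|^2$ on $\mathcal D$ for some $L$. For small $t>0$, let

$$p(x):=\pi(x)-t\,v\cdot(x-x^*),\qquad\lambda':=(1-t)\lambda+(t/d)\mathbf 1 .$$

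Then $p$ and $p+\pi$ lie in $\mathcal P_0$, and $F+p\ge\pi/2$ on $\mathcal K$. The functions $F_M:=\psi_{\lambda',g(x^*),M}\circ g+p$ have value zero and gradient zero at $x^*$. They increase uniformly to $F+p$.

*Curvature.* Minimizers $x_M$ of $F_M$ on $\mathcal K$ converge to $x^*$. By Lemma 6, $\nabla F_M(x_M)=0$ and $\nabla^2F_M(x_M)\succeq0$. Affine independence forces the weights $\lambda^M:=\nabla\psi_{\lambda',g(x^*),M}(g(x_M))$ to converge to $\lambda'$.

At a point $x$ with weights $\alpha$,

$$u^\top\nabla^2F_M(x)u=u^\top\Big(\sum_k\alpha_k\nabla^2g_k(x)+2rI\Big)u+M\operatorname{Var}_{k\sim\alpha}\big(\nabla g_k(x)\cdot u\big).\tag{4}$$

The variance vanishes exactly on the subspace $\mathcal T(x)$ where all the $\nabla g_k(x)\cdot u$ agree. By affine independence, $\mathcal T(x)$ varies continuously near $x^*$. Passing to the limit at $x_M$ shows that, at $x^*$, the first term of (4) is nonnegative on $\mathcal T(x^*)$.

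*Conclusion.* Adding $\pi$ makes that term positive definite on $\mathcal T(x^*)$. By compactness of the unit sphere, $\nabla^2(F_{M_0}+\pi)(x^*)\succ0$ for some $M_0$. Thus $F_{M_0}+\pi\ge0$ on a ball about $x^*$, and the same holds on this ball for all $M\ge M_0$. On the rest of $\mathcal K$, uniform convergence gives $F_M+\pi>0$ for large $M$. So $x^*$ minimizes $F_M+\pi$ on $\mathcal K$, and it is interior by Lemma 6. $\square$

### B.5. Completing the Proof

Let $\mathcal K_1,\dots,\mathcal K_J$ be the basins constructed from the admissible functions. By Lemma 5, these functions are their value functions, so the fronts are distinct. The weakly efficient set of each basin is compact. Choose $\rho>0$ so that each basin contains the $2\rho$-neighborhood of this set.

*Part (a).* Each basin has a local Pareto front, as noted in §2.1. Conversely, a minimizer of $f_\omega$ on a continuous local weakly efficient set in $\mathcal D$ is an unconstrained local minimizer. The value function of that set is therefore admissible.

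*Part (b).* We first show that every certified sequence satisfies

$$\min_j\ \max\{\Delta(\mathcal S_\nu,\mathcal K_j),\ \Delta(\mathcal S_\nu\cap\mathcal K_j,\mathcal K_j)\}\to0.\tag{5}$$

Any subsequence has a further subsequence converging in Hausdorff distance to some $\mathcal S_\infty$. By Lemma 2, $\Phi_{\mathcal S_\infty}=\Phi_{\mathcal K_j}$ for some $j$, so $\Delta(\mathcal S_\nu,\mathcal K_j)\to0$ along it.

For $\omega\in\Omega_0$, a minimizer of $f_\omega$ on $\mathcal K_j$ is interior, hence critical. It lies in $\mathcal S_\infty$ by Lemma 2, and so it is a limit of points of $\mathcal S_\nu\cap\mathcal K_j$. Every Hausdorff limit of these intersections thus has value function $\Phi_{\mathcal K_j}$. This proves (5).

Now let the $\mathcal S_\nu$ be exact local weakly efficient sets, and let $x$ be a limit point of points $x_\nu\in\mathcal S_\nu\cap\mathcal K_j$ along this subsequence. If a point of $\mathcal K_j$ strictly dominated $x$, then a point of $\mathcal S_\nu$ would eventually strictly dominate $x_\nu$. So $x$ is weakly efficient in $\mathcal K_j$, and the $\rho$-neighborhood of $\mathcal S_\nu\cap\mathcal K_j$ eventually lies in $\mathcal K_j$. Since the sequence was arbitrary, Part (b) follows.

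*Part (c).* Each point of $\mathcal K_j$ is weakly dominated by an efficient point of $\mathcal K_j$. For large $n$, a lattice point nearest to the latter lies in $\mathcal K_j$, and it is weakly dominated by a point of $\mathcal E_{j,n}$. Hence $\Delta(\mathcal E_{j,n},\mathcal K_j)=O(1/n)$. The argument of the preceding paragraph gives $\mathcal N_{\rho n}(\mathcal E_{j,n})\subseteq\mathcal K_j$ for large $n$. Both conditions of Definition 1 follow. $\square$

## C. Proof of Theorem 2

Let $c:=g_1-g_2$ and $T_s(x):=\max\{g_1(x)-s,\ g_2(x)\}$. For $s\in\mathbb R$ and a residual $e\in\mathbb R^q$, consider the system

$$\nabla g_2(x)+\lambda\nabla c(x)=e,\qquad\lambda\in[0,1],\qquad\lambda=1\text{ if }c(x)>s,\qquad\lambda=0\text{ if }c(x)<s.\tag{6}$$

A solution $(x,\lambda)$ with $x\in\mathcal D$ and $e=0$ is a *KKT pair* at $s$, with value $T_s(x)$. By Lemma 1(b), $\nabla c(x)\ne0$ at such a pair, so $x$ determines $\lambda$.

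**Lemma 8.** *Under the conditions of Theorem 2, the following hold for almost every $\theta$.*

*(a) Suppose $(x_i,\lambda_i)$, $i=0,1,2$, are KKT pairs with the same $s$ and the same value, and $\lambda_1\le\lambda_0\le\lambda_2$. Then $x_0\in\{x_1,x_2\}$.*

*(b) Suppose $x^*\in\mathcal D$ is an unconstrained local minimizer of $T_{s^*}$, with multiplier $\lambda^*$. For $(s,e)$ near $(s^*,0)$, system (6) has a unique solution near $(x^*,\lambda^*)$, and it is Lipschitz in $(s,e)$.*

*Proof.* If a definable condition fails on a non-null set of parameters, then on some open set the data violating it can be chosen as $C^1$ functions of $\theta$. We differentiate such data in directions $p\in\mathcal P$.

*Part (a).* The common value is $\tau=g_2(x_i)+\lambda_i(c(x_i)-s)$. Since $\lambda_i$ is locally constant where $c(x_i)\ne s$, we obtain $\dot\tau+\lambda_i\dot s=p(x_i)$. Write $\lambda_0=\alpha\lambda_1+(1-\alpha)\lambda_2$ with $\alpha\in[0,1]$. Then $p(x_0)=\alpha p(x_1)+(1-\alpha)p(x_2)$. Taking $p=|\cdot-x_0|^2$ gives $x_0\in\{x_1,x_2\}$.

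*Part (b).* Let $L(x,\lambda):=g_2(x)+\lambda c(x)$ and $H:=\nabla_x^2L(x^*,\lambda^*)$. The point $x^*$ locally minimizes $L(\cdot,\lambda^*)$ on its level set of $c$. So $H$ is positive semidefinite on $\nabla c(x^*)^\perp$. We show that it is positive definite there for almost every $\theta$.

The kernel of the Hessian of $L$ in $(x,\lambda)$ consists of the vectors $W=(w,\beta)$ with $Hw+\beta\nabla c=0$ and $\nabla c\cdot w=0$. Take a curve in the level set with initial velocity $w$. Along it, the first two derivatives of $L(\cdot,\lambda^*)$ vanish, and the third is

$$D_x^3L[w,w,w]+3\beta\,w^\top\nabla^2c\,w=D^3L[W,W,W].$$

Minimality forces this to vanish. By polarization, $D^3L$ vanishes on all triples of kernel vectors.

If definiteness fails, the kernel contains some $V=(v,\beta)$ with $|v|=1$. Suppose this happens on a non-null set, and choose $x^*,\lambda^*,V$ as above. Differentiating stationarity gives $H\dot x+\dot\lambda\nabla c+\nabla p(x^*)=0$, and hence

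$$\beta\,\nabla c\cdot\dot x=\nabla p(x^*)\cdot v .$$

Taking $p(x)=v\cdot x$ shows that $\beta\ne0$. Taking $p=|\cdot-x^*|^2$ then shows that $\dot X=(\dot x,\dot\lambda)$ lies in the kernel. Differentiating $V^\top\nabla^2L\,V=0$ in this direction gives $D^3L[V,V,\dot X]+2=0$, a contradiction.

If $\lambda^*=1$, then $\nabla g_1(x^*)=0\ne\nabla g_2(x^*)$. A direction of negative curvature of $g_1$ could be chosen to decrease $g_2$ too, contradicting minimality. Hence $H\succeq0$, and $H\succ0$ for almost every $\theta$ by Sard's theorem. The case $\lambda^*=0$ is symmetric.

Thus the program $\min\{\tau:g_1(x)-s^*\le\tau,\ g_2(x)\le\tau\}$ satisfies linear independence of the active gradients and the strong second-order sufficient condition. By Robinson (1980, Theorems 2.1 and 4.1), these conditions imply that the KKT solution is locally unique and Lipschitz under linear perturbations of the objective and constant perturbations of the constraints. The perturbed KKT system is (6). $\square$

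Now take a certified sequence, and put $h=1/n_\nu$ and $\eta_\nu:=h+\|g^\nu-g\|_{C^1(\mathcal D^+)}$. We prove

$$\min_j\Delta(\mathcal S_\nu,\mathcal K_j)=O(\eta_\nu).\tag{7}$$

Theorem 2 follows, since its failure would produce a sequence violating (7). By (5), we may pass to a subsequence with $\Delta(\mathcal S_\nu,\mathcal K)\to0$ for one basin $\mathcal K$.

Let $u(s):=\min_{\mathcal K}T_s$ and $u_\nu(s):=\min_{\mathcal S_\nu}T^\nu_s$, where superscripts indicate the use of $g^\nu$. Both functions are 1-Lipschitz. Their difference $w_\nu:=u_\nu-u$ is constant on each ray outside a fixed interval. A point $y$ lies in $\mathcal U(\mathcal A)$ exactly when $\min_{\mathcal A}T_{y_1-y_2}\le y_2$. Therefore

$$\Delta(\mathcal S_\nu,\mathcal K)=\max_s|w_\nu(s)|+O(\eta_\nu).$$

We use the identity

$$T_{s+c(x')-c(x)}(x')=T_s(x)+g_2(x')-g_2(x).\tag{8}$$

Every minimizer $x$ of $T_s$ on $\mathcal K$ is weakly efficient, hence interior, and so it has a multiplier $\lambda$. By (8), $x$ locally minimizes $x'\mapsto g_2(x')-u(s+c(x')-c(x))$. Thus $u'(s)=-\lambda$ wherever $u$ is differentiable.

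*Step 1: Contact pairs.* Let $C_0$ bound the Lipschitz constants of the $c^\nu$. Suppose $s$ minimizes $u_\nu-\varphi$ on $[s-C_0h,s+C_0h]$, where $\varphi'$ is $M$-Lipschitz and $M\ge1$. Let $x\in\mathcal S_\nu$ attain $u_\nu(s)$, and put $\lambda=-\varphi'(s)$. We call $(x,\lambda)$ a *contact pair*.

The function $s'\mapsto T^\nu_{s'}(x)-\varphi(s')$ has a local minimum at $s$, which gives the conditions on $\lambda$ in (6) for $g^\nu$. For each nearest neighbor $x'$ of $x$, Definition 5 and (8) give

$$g_2^\nu(x')-g_2^\nu(x)+\delta_\nu\ge\varphi\big(s+c^\nu(x')-c^\nu(x)\big)-\varphi(s).$$

Expanding shows that $(x,\lambda)$ solves (6) for $g^\nu$ with residual $O(Mh)$. Hence it solves (6) for $g$ at a parameter $s+O(\eta_\nu)$, with residual $O(Mh+\eta_\nu)$.

*Step 2: Lower bound.* Suppose $E_\nu:=-\min w_\nu$ satisfies $E_\nu/\eta_\nu\to\infty$ along a subsequence. Note that $E_\nu\to0$. Let $\varphi(s)$ be the average of $u$ over $[s-E_\nu/4,s+E_\nu/4]$. Then $|\varphi-u|\le E_\nu/4$, and $\varphi'$ is $(4/E_\nu)$-Lipschitz.

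Choose global minimizers $s_\nu$ of $u_\nu-\varphi$ in a fixed interval. They satisfy $w_\nu(s_\nu)\le-E_\nu/2$. Along a further subsequence, their contact pairs $(x_\nu,\lambda_\nu)$ converge to a KKT pair $(x_0,\lambda_0)$ at some $s_0$, with value $u(s_0)$.

Each $\lambda_\nu$ is an average of $-u'$ over a shrinking window. By compactness, $\lambda_0$ lies between the multipliers of two minimizers of $T_{s_0}$ on $\mathcal K$. By Lemma 8(a), $x_0$ is one of them, so it is interior to $\mathcal K$. Thus $x_\nu\in\mathcal K$ eventually, and $w_\nu(s_\nu)\ge-O(\eta_\nu)$. This is a contradiction.

*Step 3: Upper bound.* Suppose instead that $E_\nu:=\max w_\nu$ satisfies $E_\nu/\eta_\nu\to\infty$ along a subsequence. By Step 2, $|w_\nu|\le E_\nu$ eventually. We may assume the maximum is attained at $s_\nu\to s^*$ with $s_\nu\le s^*$; the other case is its mirror image.

A definable choice of minimizer $x(s)$ has a limit as $s\uparrow s^*$, which we take as $x(s^*)$. Apply Lemma 8(b) there. On a short interval $\mathcal I=[s^*-4r,s^*]$, the pairs $(x(s),\lambda(s))$ lie in the neighborhood of uniqueness and are Lipschitz. So $u'=-\lambda$ is Lipschitz on $\mathcal I$.

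Suppose that $\chi_\nu'\to0$ uniformly on $\mathcal I$, with bounded Lipschitz constants. Suppose also that $t_\nu$ minimizes $w_\nu-\chi_\nu$ on $[t_\nu-C_0h,t_\nu+C_0h]\subseteq\mathcal I$. We claim that

$$|w_\nu(t_\nu)|+|\chi_\nu'(t_\nu)|=O(\eta_\nu).\tag{9}$$

Indeed, the contact pair for $\varphi=u+\chi_\nu$ has multiplier $\lambda(t_\nu)-\chi_\nu'(t_\nu)$. Each of its limit points is a KKT pair at some $t\in\mathcal I$, with value $u(t)$ and multiplier $\lambda(t)$. By Lemma 8(a), this limit is $(x(t),\lambda(t))$. Lemma 8(b) then places the contact pair within $O(\eta_\nu)$ of $(x(t_\nu),\lambda(t_\nu))$, which proves (9).

First take $\chi_\nu(s)=-3E_\nu(s-s^*+2r)^2/r^2$. A minimizer $t_\nu$ of $w_\nu-\chi_\nu$ on $\mathcal I$ lies in $[s^*-3r,s^*-r]$. So $w_\nu(t_\nu)=O(\eta_\nu)$ by (9). Next take

$$\tilde\chi_\nu(s)=\frac{E_\nu}{6r}(s-t_\nu)-\frac{2E_\nu}{r^2}\max\{t_\nu-s,0\}^2 .$$

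The function $w_\nu-\tilde\chi_\nu$ is at least $E_\nu/2$ at both ends of $[s^*-4r,s_\nu]$, and it is $O(\eta_\nu)$ at $t_\nu$. It is uniformly Lipschitz and $E_\nu/h\to\infty$, so its minimizer on this interval is eventually more than $C_0h$ from both ends. But $\tilde\chi_\nu'\ge E_\nu/(6r)$ everywhere, contradicting (9). This proves (7). $\square$

## D. Proof of Theorem 3

*Part (a).* By (5), it suffices to show that $\{\mathcal S_\nu\}$ is certified w.p.1.

Under Assumption 3(i), take $g^\nu=\bar G_\nu$ and $\delta_\nu=0$. For i.i.d. real variables with finite variance, the probabilities that the sample mean errs by more than a fixed amount are summable over the sample size (Hsu and Robbins 1947). Since $C^2(\mathcal D^+)$ is separable, $G$ can be approximated in mean norm by a finitely-valued random element. Applying the scalar result to that element and to the norm of the remainder gives the same summability for $\|\bar G_\nu-g\|_{C^2}$. By the Borel–Cantelli lemma, $g^\nu\to g$ w.p.1.

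Under Assumption 3(ii), take $g^\nu=g$. Let $\delta_\nu$ be twice the largest estimation error over all objectives and all points of $\mathcal X_{n_\nu}\cap\mathcal D^+$. With sub-Gaussian parameter $\sigma^2$, a union bound gives

$$\mathbb P\{\delta_\nu>2An_\nu^{-2}\}=O\big(n_\nu^{\,q-A^2/(2\sigma^2)}\big).$$

This is summable for large $A$, so $\delta_\nu=O(n_\nu^{-2})$ w.p.1.

*Part (b).* Let $j_\nu$ minimize $\Delta(\mathcal S_\nu,\mathcal K_j)$. By Part (a), the warm-start condition, and the vanishing estimation errors, w.p.1,

$$\mathcal U(\mathcal K_{j_{\nu-1}})+o(1)\mathbf 1\subseteq\mathcal U(\mathcal K_{j_\nu}).$$

There are finitely many of these closed sets, so eventually the inclusion holds without the error term. An increasing sequence drawn from a finite family is eventually constant.

*Part (c).* Apply (7) to each sample path. Under Assumption 3(ii), $\eta_\nu=1/n_\nu$. Under Assumption 3(i), $G$ and its first derivatives are Lipschitz in $x$ with a square-integrable constant. Such families, indexed by a bounded subset of $\mathbb R^q$, are Donsker classes (van der Vaart 1998, Example 19.7). Hence $\|\bar G_\nu-g\|_{C^1}=O_p(m_\nu^{-1/2})$. $\square$
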